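# A Distribution-Free Homogeneity Test of Optimal Rate for Images with Large 4-Connected Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether an image made of several regions can be told apart from an image made of one, in the model of Fiorio and Nock. Each of the $n$ pixels is a sum of $Q$ independent variables in $[0,g/Q]$. Their distributions are unknown and may change at every pixel, and regions have arbitrary 4-connected shapes. We prove that 4-connectivity forces correlations within $3\times3$ windows. A linear-time test follows. When all regions have at least 2500 pixels, it detects every image whose expectations have total squared deviation above a constant times $(g^2/Q)\sqrt n$. On large square images with $Q\le n^{1/4}$, this rate is optimal. The kind of connectivity matters: under the same conditions, and for sides divisible by 32, two 8-connected regions can be undetectable at order $(g^2/Q)n^{3/4}$. In a stack of three slices with $Q=1$, three large 26-connected regions can be undetectable even when they are black, white and mid-grey.

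## 1 Introduction

A region merging algorithm that returns a single region asserts that the scene is homogeneous. We ask whether such an assertion can be checked in the model of Fiorio and Nock [5]. There, a region is a 4-connected set of pixels with a common expectation. Nothing is assumed about its shape, and neither normality nor equal variances are assumed. The merging test of [5] compares two regions that have already been proposed. Nock and Nielsen [13] bound the resulting segmentation error under a hypothesis on the order of the merges. Neither work decides whether the ideal regions can be detected at all.

Two families of results address detection. The first knows the noise. For Gaussian noise of known variance $\sigma^2$, an arbitrary signal is detectable once its energy is of order $\sigma^2\sqrt n$ [2]. Scan statistics detect clusters that are brighter than a known background [1]. The second family knows less about the noise and restricts the signal. With an unknown common variance, the tests of [3] have power near prescribed subspaces. With unknown symmetric i.i.d. noise, the percolation tests of [9] find objects containing a square of logarithmic side. In the model of [5], neither kind of information is available. Excess variance may be noise, and two regions may interlock so finely that they contain no square and local averages cancel.

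We show that 4-connectivity can replace knowledge of the noise. Its role is expressed by a deterministic inequality: the energy of an image is bounded by a fixed combination of five autocovariances, plus one term per region (Theorem 1). Autocovariances involve only products of distinct pixels, so unknown variances do not bias them. For images with large regions we recover the rate $\sigma^2\sqrt n$, where $\sigma^2=g^2/Q$ (Theorem 2). We know of no earlier test with guaranteed power over this class. The first of the five statistics is essentially Moran's [12], and none of them can be dropped. Counting $2\times2$ patterns by Euler's formula is classical for binary images [6]; we need a weighted version for real grey-levels.

Section 2 recalls the model. Section 3 proves the inequality, and Section 4 derives the test. Section 5 gives the matching lower bound and shows what fails for weaker connectivities. Section 6 discusses computation and the remaining gaps.

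## 2 A Model for Testing Homogeneity in $I^*$

The observed image $I$ is defined on a set of $n$ pixels of $\mathbb Z^2$. The grey-level $X_v$ of pixel $v$ is a sum of $Q$ random variables with values in $[0,g/Q]$, and all $nQ$ variables are independent. Their distributions form the ideal image $I^*$. Only $g$ and $Q$ are known. We write $\sigma^2=g^2/Q$ and $\mu_v=\mathbf E(X_v)$, and $\bar\mu$ is the average of the $\mu_v$.

The pixels are partitioned into 4-connected regions $R_1^*,\dots,R_k^*$. The expectation is constant on each region, with value $\mu(R_i^*)$, and differs between adjacent regions. Put
$$V=\sum_i|R_i^*|\,(\mu(R_i^*)-\bar\mu)^2,\qquad K^*=\sum_i(\mu(R_i^*)-\bar\mu)^2 .$$
Thus $V/Q$ is the Extra-Region Variability of [5], evaluated on the expectations. We use two further notions.

- $I^*$ is *homogeneous* if $V=0$. Its common expectation is unknown.
- A random ideal image is *hidden* if the law of $I$, averaged over the choice of $I^*$, is within total variation distance $1/4$ of its law under some homogeneous image. The two worst-case error probabilities of any test then sum to at least $3/4$.

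Some condition on the regions is unavoidable. For $Q=1$, colour each pixel black or white at random and add no noise. The result has exactly the law of a homogeneous image of fair coins.

## 3 An autocovariance inequality in $I^*$

**Definition 1** *Let $\theta:\mathbb Z^2\to\mathbb R$ have finite support, and let $\|\theta\|^2=\sum_v\theta_v^2$.*

- *A zone is a 4-connected component of a set $\{v:\theta_v=a\}$. The sum of $a^2$ over all zones is denoted $K(\theta)$.*
- *The autocovariance $\gamma_d$ is the sum of $\theta_u\theta_v$ over unordered pairs of pixels at squared Euclidean distance $d$.*
- *The test statistic is*
$$T(\theta)=436\gamma_1-32\gamma_2-2\gamma_4-2\gamma_5-\gamma_8 .$$

The proof works on *cells*, that is, $2\times2$ blocks of pixels. Let a cell have values $x_1,\dots,x_4$ in cyclic order. A grid edge is *inner* if its two values are equal, and *outer* otherwise. A cell is *flat* if its four sides are inner. A corner is *attached* if at least one of its two sides is inner. To the cell we associate:

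- $S=x_1+x_2+x_3+x_4$ and $L_i=S-2x_i$;
- $H=(x_1+x_3)(x_2+x_4)-2(x_1x_3+x_2x_4)$;
- $U=4x_1^2$ if the cell is flat, and otherwise $U=\frac12\sum(x_i+x_{i+1})^2$, summed over its outer sides;
- $m=\min_i|x_i|$ if the four values are non-zero with alternating signs, and $m=0$ otherwise;
- $G=\sum_iG_i$, where $G_i=L_i^2$ at an attached corner and $G_i=\max\{0,L_i^2-24x_i^2\}$ at any other corner.

The first lemma contains the topology.

**Lemma 1** *Summing over all cells,*
$$\sum H=2\gamma_1-2\gamma_2,\qquad \sum U\le2\gamma_1+4K(\theta),\qquad \sum m^2\le K(\theta).$$

**Proof:** Every edge lies in two cells and every diagonal in one, which gives the identity.

Let $Z$ be a zone of value $\theta_Z\neq0$, with $e_Z$ inner edges and $f_Z$ flat cells. It is a connected plane graph and its flat cells are bounded faces. Euler's formula gives $e_Z\ge|Z|-1+f_Z$. Summing $(\theta_u+\theta_v)^2$ over all edges,
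$$4\|\theta\|^2+2\gamma_1=\sum_{uv\ \text{outer}}(\theta_u+\theta_v)^2+4\sum_Ze_Z\theta_Z^2\ \ge\ \sum U+4\|\theta\|^2-4K(\theta).$$

For the last bound, fix $t>0$. Let $A=\{\theta>t\}$ and $B=\{\theta<-t\}$ have $k_A$ and $k_B$ 4-connected components. Draw the grid graph induced on $A$. In each cell with $m>t$, one cell at a time, add the diagonal joining its two pixels of $A$. The graph remains plane.

At most $k_A$ of these diagonals join two components. Each of the others splits a face in two and separates the two pixels of $B$ in its cell. It therefore increases the number of faces that meet $B$. This number never decreases, and it is at most $k_B$, because each component of $B$ lies in one face. So at most $k_A+k_B$ cells have $m>t$. Finally, $k_A+k_B$ is at most the number of zones with $|\theta_Z|>t$. Integrate against $2t\,dt$. $\square$

The second lemma is local.

**Lemma 2** *Every cell satisfies $G\le50U+4H+64m^2$.*

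**Proof:** Since $(S-2x_i)^2\le\frac65S^2+24x_i^2$, a corner that is not attached has $G_i\le\frac65S^2$. Up to symmetry there are five cases, in which different letters denote different values.

*Values $(a,a,a,a)$.* Here $G=16a^2=4U$ and $H=0$.

*Values $(a,a,b,b)$.* Here $U=(a+b)^2$, $H=(a-b)^2$ and $G=8a^2+8b^2=4U+4H$.

*Values $(a,a,a,b)$.* Here $U=(a+b)^2$, $H=0$ and $L_1=L_2=L_3=a+b$. Also $L_4^2=(3(a+b)-4b)^2\le27U+24b^2$. Hence $G\le30U$.

*Values $(a,a,b,c)$.* Put $z_1=a+b$, $z_2=a+c$ and $z_3=b+c$, so that $2U=z_1^2+z_2^2+z_3^2$. Then
$$G\le2z_3^2+\tfrac{12}5(z_1+z_2)^2\le10U,\qquad H=(z_1-z_3)(z_2-z_3)\ge-\tfrac14(z_1-z_2)^2\ge-U .$$
Hence $G\le14U+4H$.

*No inner side.* Put $p=x_1+x_3$, $q=x_2+x_4$, $u=x_1-x_3$ and $w=x_2-x_4$. Then
$$2U=S^2+u^2+w^2,\qquad 2H=u^2+w^2-(p-q)^2,\qquad G\le\tfrac{24}5S^2\le10U .$$
We claim that
$$|p-q|\le4m+2\max\{|u|,|w|\}+|S| .$$
Note that $p-q=2p-S=S-2q$. If $x_1x_3\le0$ then $|p|\le|u|$, and if $x_2x_4\le0$ then $|q|\le|w|$. If all four values have the same sign then $|p-q|\le|S|$. Otherwise the signs alternate. By symmetry we may assume $m=|x_1|$, and then $|p|=|2x_1-u|\le2m+|u|$. This proves the claim.

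By Cauchy–Schwarz, $(p-q)^2\le32m^2+20U$. Hence $4H\ge-64m^2-40U$, and the lemma follows. $\square$

**Theorem 1** *Every finitely supported $\theta:\mathbb Z^2\to\mathbb R$ satisfies*
$$\|\theta\|^2\le T(\theta)+1250\,K(\theta). \tag{1}$$

**Proof:** A pixel $v$ is a corner of four cells. Denote its values of $L_i$ in these cells by $L_{ne},L_{nw},L_{sw},L_{se}$. With compass names for the neighbours of $v$, we have for instance $L_{ne}=\theta_n+\theta_e+\theta_{ne}-\theta_v$. Expanding and summing over $v$ gives
$$M:=\sum_v(L_{ne}L_{sw}+L_{nw}L_{se})=2\|\theta\|^2-4\gamma_1+2\gamma_4+2\gamma_5+\gamma_8. \tag{2}$$
The terms in $\gamma_2$ cancel: products involving $\theta_v$ contribute $-2\gamma_2$, and products such as $\theta_n\theta_w$ contribute $+2\gamma_2$.

Now put
$$G'=\sum_v\big(\min\{L_{ne}^2,L_{sw}^2\}+\min\{L_{nw}^2,L_{se}^2\}\big).$$
In each cell $\sum_iL_i^2=4\sum_ix_i^2$, so the sum of all the $L_i^2$ is $16\|\theta\|^2$. Applying $ab\le4\min\{a^2,b^2\}+\frac1{16}\max\{a^2,b^2\}$ to each product in (2), we obtain
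$$M\le4G'+\|\theta\|^2. \tag{3}$$

Suppose that $v$ has a 4-neighbour of the same value. Then $v$ is attached in both cells containing that edge, and one of these cells belongs to each opposite pair. So each minimum at $v$ is at most the term $G_i$ of $v$ in one cell of its pair.

Otherwise $\{v\}$ is a zone, and each minimum is at most such a term plus $24\theta_v^2$. No term $G_i$ is used twice. Lemmas 1 and 2 therefore give
$$G'\le\sum G+48K(\theta)\le108\gamma_1-8\gamma_2+312K(\theta).$$
Together with (2) and (3), this yields $\|\theta\|^2\le T(\theta)+1248K(\theta)$. $\square$

All five autocovariances are needed.

**Proposition 1** *Let $d\in\{1,2,4,5,8\}$. No constant $C$ bounds every $\|\theta\|^2$ by $C$ times the sum of $K(\theta)$ and the absolute values of the other four autocovariances.*

**Proof:** Let $c(j)=1$ for $j\equiv0,1$ and $c(j)=-1$ for $j\equiv2,3\pmod4$. The following periodic patterns have only infinite zones. The table gives their autocovariances per pixel.

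| Pattern | Value at $(x,y)$ | $\gamma_1$ | $\gamma_2$ | $\gamma_4$ | $\gamma_5$ | $\gamma_8$ |
|---|---|---|---|---|---|---|
| $P_1$ | $1$ | 2 | 2 | 2 | 4 | 2 |
| $P_2$ | $(-1)^y$ | 0 | −2 | 2 | 0 | 2 |
| $P_3$ | $c(x+y)$ | 0 | 0 | −2 | 0 | 2 |
| $P_4$ | $c(x+(y\bmod2))$ | 0 | 0 | 0 | 0 | −2 |
| $P_5$ | $c(y)$ for even $y$, $(-1)^x$ for odd $y$ | 0 | 0 | 1 | −2 | 0 |

For $d=1,2,4,5,8$, take $\ell\times\ell$ patches of $P_1,\dots,P_5$ with respective multiplicities
$$(1,1,3,5,2),\quad(0,1,1,2,0),\quad(0,0,1,1,0),\quad(0,0,1,1,2),\quad(0,0,0,1,0),$$
and place them far apart. The other four autocovariances are then $O(\ell)$. So is $K$, since every non-zero zone reaches the border of its patch. But $\|\theta\|^2\ge\ell^2$. $\square$

The pattern $P_4$ consists of interlocking combs. To first order it escapes Moran's statistic, with either four or eight neighbours. The patterns $P_3,P_4,P_5$ are periodic configurations of corner percolation [14].

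Theorem 1 also restricts limited independence in the plane. Benjamini, Gurel-Gurevich and Peled [4] show that, for any fixed $j$, a $j$-wise independent percolation may or may not have an infinite cluster, whatever its density. Making *all* clusters large is a different matter.

**Corollary 1** *Colour $\mathbb Z^2$ with finitely many colours, pairwise independently and with a common non-degenerate marginal. With positive probability, some monochromatic 4-connected cluster has fewer than 2500 pixels.*

**Proof:** Replace the colours by distinct reals of mean zero, and restrict to an $\ell\times\ell$ square. Then $\mathbf E\,T(\theta)=0$, while $\mathbf E\|\theta\|^2$ is a positive multiple of $\ell^2$. If almost surely no cluster is small, then $K(\theta)\le\|\theta\|^2/2500+O(\ell)$. This contradicts (1) for large $\ell$. $\square$

## 4 A statistical homogeneity test in $I$

Let $Y_v=X_v-\bar X$, where $\bar X$ is the observed average, and extend $Y$ by zero outside the image.

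**Theorem 2** *There is an absolute constant $C$ with the following property. Fix $0<\delta<1$, and put $t=\ln(4/\delta)$ and $\tau=C\sigma^2(\sqrt{nt}+t)$. For every ideal image, with probability at least $1-\delta$,*
$$\tfrac34V-1250K^*-\tau\ \le\ T(Y)\ \le\ 951V+\tau. \tag{4}$$

**Proof:** Put $\theta_v=\mu_v-\bar\mu$ and $\xi_v=X_v-\mu_v$. Then $\|\theta\|^2=V$ and $K(\theta)=K^*$.

On the $n$ pixels, $T$ is the quadratic form of a symmetric matrix $A$ with zero diagonal and absolute row sums at most 950. Let $\Pi$ be the orthogonal projection that subtracts the average, and let $B=\Pi A\Pi$. Then
$$T(Y)=T(\theta)+2\theta^\top B\xi+\xi^\top B\xi .$$
We have $\|B\|\le950$, $\|B\|_F\le950\sqrt n$ and $|B_{vv}|\le2850/n$.

Hoeffding's lemma gives $\mathbf E\,e^{s\xi_v}\le e^{s^2\sigma^2/8}$ for all real $s$. In particular $\mathbf E\xi_v^2\le\sigma^2/4$, so $|\mathbf E(\xi^\top B\xi)|\le713\sigma^2$. Also, with probability at least $1-\delta/2$,
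$$|2\theta^\top B\xi|\le C_1\sigma\sqrt{Vt}\le V/4+C_1^2\sigma^2t .$$
For independent centred variables with this sub-Gaussian bound, the Hanson–Wright inequality [15] states that
$$|\xi^\top B\xi-\mathbf E(\xi^\top B\xi)|\le C_2\sigma^2(\|B\|_F\sqrt t+\|B\|t)$$
with probability at least $1-2e^{-t}=1-\delta/2$. Here $C_1$ and $C_2$ are absolute constants. Thus $|T(Y)-T(\theta)|\le V/4+\tau$ for a suitable $C$. Conclude with Theorem 1 and $T(\theta)\le950V$. $\square$

The test is: "if $T(Y)>\tau$, declare that the image has more than one region". On a homogeneous image it errs with probability at most $\delta$. It detects the regions with probability at least $1-\delta$ whenever $V>1700K^*+3\tau$.

If every region has at least 2500 pixels, then $K^*\le V/2500$, and $V>8\tau$ suffices. In that case (4) also estimates $V$ within a constant factor, up to an additive error of order $\tau$, without computing any segmentation.

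## 5 Optimality and the role of 4-connectivity

We now take $N\times N$ images, with $n=N^2$. The next two theorems construct hidden images. The first relies on the standard second moment method, as used in [2].

**Lemma 3** *Let $s$ be a random image with values $\pm1$, in which each sign always occupies at least $n/20$ pixels. Let $s'$ be an independent copy. Suppose that $0<\lambda\le1/Q$ and*
$$\mathbf E\prod_v(1+\lambda s_vs'_v)\le5/4. \tag{5}$$
*Then there is a hidden image with $\mu_v=(g+\sigma\sqrt\lambda\,s_v)/2$, and it has $V\ge\sigma^2\lambda n/40$.*

**Proof:** In the homogeneous image, every summand is uniform on $\{0,g/Q\}$. In the alternative, change only the first summand of each pixel. It equals $g/Q$ with probability $(1+\rho s_v)/2$, where $\rho=\sqrt{Q\lambda}\le1$.

Given $s$, the likelihood ratio of the observed image is $\prod_v(1+\rho s_vZ_v)$, where $Z_v=2X_v/g-1$. Under homogeneity the $Z_v$ are independent, with mean $0$ and variance $1/Q$. The left side of (5) is therefore the second moment of the averaged likelihood ratio. So the total variation distance is at most $\frac12\sqrt{1/4}=1/4$.

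If the signs occupy $n_+$ and $n_-$ pixels, then $V=\sigma^2\lambda n_+n_-/n\ge\sigma^2\lambda n/40$. $\square$

**Theorem 3** *There is an absolute constant $c>0$ such that, for all large $N$ and all $Q\le n^{1/4}$:*

*(a) there is a hidden image with two 4-connected regions and $V\ge c\sigma^2\sqrt n$;*

*(b) if 32 divides $N$, there is a hidden image with two 8-connected regions and $V\ge c\sigma^2n^{3/4}$.*

*In both cases each region has at least $n/20$ pixels.*

**Proof of (a):** We use horizontal bands that are displaced locally at random. Cut the image into $72\times72$ blocks $B$, truncated at the border, and give them independent fair bits $\varepsilon_B\in\{0,1\}$. For $v=(x,y)\in\{1,\dots,N\}^2$, put
$$h(v)=\frac y4+\sum_B\varepsilon_B\max\Big\{0,\,1-\frac{d_\infty(v,B)}{72}\Big\}.$$
At most nine blocks are within distance 72 of a pixel. So the sum lies in $[0,9]$ and changes by at most $1/8$ along an edge. Hence $h$ increases by an amount in $[1/8,3/8]$ at each upward step, and changes by at most $1/8$ at each horizontal step.

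Put $J=\lfloor N/4\rfloor-1$, and let $j(v)$ be $\lfloor h(v)\rfloor$ clipped to $[10,J]$. Set $s=1$ on the first column, $s=-1$ on the last column, and $s_v=(-1)^{j(v)}$ elsewhere.

In every column, $h$ starts below 10 and ends at $J+1$ or above. For each integer $j\in[10,J]$, the column therefore contains a pixel with $h\in[j+\frac14,j+\frac58]$. The horizontal neighbours of this pixel also have $\lfloor h\rfloor=j$. Thus the band of index $j$ meets every column in a non-empty interval, and consecutive intervals share a row.

The first column joins the even bands and the last column joins the odd ones. So both signs form 4-connected sets. Each has at least $(N-2)\lfloor(J-9)/2\rfloor\ge n/20$ pixels when $N$ is large.

If $1<x<N$ and $40\le y\le N-40$, no clipping occurs at $v$. Flipping the bit of the block containing $v$ then changes $h(v)$ by exactly 1, so $\mathbf Es_v=0$. Hence $F=\sum_vs_vs'_v$ has mean at most $82N$.

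Moreover, $F$ is a function of $O(n)$ independent bits, each of which changes it by $O(1)$. The exponential form of the bounded differences inequality [10] gives
$$\mathbf E\prod_v(1+\lambda s_vs_v')\le\mathbf E\,e^{\lambda F}\le\exp(82N\lambda+C_3n\lambda^2)$$
for an absolute constant $C_3$. Apply Lemma 3 with $\lambda$ a small constant times $1/N$. $\square$

**Proof of (b):** Consider the 32 rows of a Hadamard matrix of order 32, together with their negatives. Multiply all 64 words coordinatewise by one word $w\in\{\pm1\}^{32}$, and call the resulting set $\mathcal W$. For a uniform word of $\mathcal W$, the product of any one, two or three distinct coordinates has mean zero. This follows from the closure of $\mathcal W$ under negation and the orthogonality of the columns.

Call two words, possibly equal, *linked* if there is an $i\le16$ such that each takes the value $+1$ somewhere in $\{2i-1,2i\}$. For uniform $w$, a given pair succeeds at each $i$ with probability at least $1/2$, independently over $i$. Since $64^2\cdot2^{-16}<1$, we can fix $w$ so that all pairs are linked. By negation, the same property holds for the value $-1$. In particular, no word is constant.

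Cut the image into $32\times32$ tiles. In each tile independently, draw independent uniform words $a,b\in\mathcal W$ and put $s(x,y)=a_xb_y$.

The runs of $a$ and $b$ cut a tile into a chessboard of rectangles, with at least two rows and two columns. So each sign is 8-connected inside the tile. The facing sides of adjacent tiles are words of $\mathcal W$, and linking joins both signs across them. There are thus exactly two 8-connected regions. The average of a tile is at most $(15/16)^2$ in absolute value, so each region has more than $n/20$ pixels.

Within a tile, the product of $s$ over one or three pixels has mean zero, by the symmetry $a\mapsto-a$. So does the product over two pixels, because they differ in $x$ or in $y$. For $1024\lambda\le1$, summing over the subsets $W$ of a tile gives
$$\mathbf E\prod_{v\in\text{tile}}(1+\lambda s_vs_v')=\sum_W\lambda^{|W|}\Big(\mathbf E\prod_{v\in W}s_v\Big)^2\le1+(1024\lambda)^4 .$$
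The tiles are independent, so Lemma 3 applies with $\lambda$ a small constant times $n^{-1/4}$. $\square$

Part (a) matches Theorem 2, even if the test is told the law of the homogeneous image. For $Q=1$, the dependence on the number of regions is also sharp, with no condition on their sizes.

**Corollary 2** *Let $Q=1$, let $N$ be large, and let $2\le k\le n/2$. Among images with at most $k$ 4-connected regions, the least $V$ that guarantees detection with both error probabilities at most $1/4$ is of order $g^2(\sqrt n+k)$.*

**Proof:** The upper bound follows from Theorem 2, since $K^*\le kg^2$. Theorem 3(a) gives the term $\sqrt n$ of the lower bound. For the term $k$, make the first $k-1$ pixels in raster order noiseless, with independent uniform values in $\{0,g\}$. Let every other pixel be a fair coin on $\{0,g\}$. This image has at most $k$ regions and $V\ge(k-1)g^2/8$. Its averaged law is exactly that of fair coins. $\square$

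For voxels joined through faces, edges or corners, detection can fail completely.

**Theorem 4** *Let $Q=1$, and consider $N\times N\times3$ volumes. There is a random ideal volume with exactly three 26-connected regions, of expectations $0$, $g/2$ and $g$, each occupying at least a fixed positive fraction of the voxels. Its averaged law is at total variation distance $o(1)$ from that of a homogeneous volume as $N\to\infty$.*

**Proof:** We use three facts about site percolation on $\mathbb Z^2$ at density $1/2$.

- The origin is in an infinite open 8-cluster with probability $\vartheta>0$, and 4-connected percolation is strictly subcritical [7].
- The radius of a closed 4-cluster therefore has an exponential tail [11].
- A rectangle has an open 8-crossing in one direction unless it has a closed 4-crossing in the other [8].

Let all voxels $X_{u,z}$, with $u\in\{1,\dots,N\}^2$ and $z\in\{0,1,2\}$, be independent fair coins on $\{0,g\}$. Call $u$ *open* if $X_{u,1}\ne X_{u,2}$. This is site percolation at density $1/2$.

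Two 8-paths crossing a rectangle in different directions share a site or cross inside a cell. Hence at most one open 8-cluster of the square touches all four sides. Let $\mathcal G$ be the event that such a cluster $\mathcal C$ exists and has at least $\vartheta N^2/2$ sites.

We first show that $\Pr[\mathcal G]\to1$. Put $r=\lceil\ln^2N\rceil$. With probability tending to one, no closed 4-path in the square has diameter $r-1$ or more, in the sup norm. Every $r\times N$ or $N\times r$ rectangle of the square then has a lengthwise open 8-crossing. These crossings lie in one cluster $\mathcal C$, which also contains every open 8-path of diameter at least $r$.

A site farther than $r$ from the border is joined to distance $r$ by an open 8-path with probability at least $\vartheta$. This event depends only on the sites within distance $r$. The number of such joined sites has mean at least $(\vartheta-o(1))N^2$ and variance $O(N^2r^2)$. Chebyshev's inequality gives $\Pr[\mathcal G]\to1$.

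Condition on $\mathcal G$, and let $\mathcal C^+$ consist of $\mathcal C$ and its 8-neighbours in the square. Define $I^*$ as follows. Voxels in $\mathcal C^+\times\{1,2\}$ are noiseless, with their values in $X$. All other voxels are fair coins.

The event that $\mathcal C$ is a given set depends only on the voxels of the corresponding set $\mathcal C^+\times\{1,2\}$. So, given $I^*$, the remaining voxels of $X$ are still independent fair coins. The averaged law of the observed volume is therefore the law of $X$ given $\mathcal G$. Its distance from the homogeneous law is $1-\Pr[\mathcal G]$.

It remains to count the regions. Each site of $\mathcal C$ carries one black and one white voxel. If $u$ and $u'$ are 8-adjacent, the four voxels of $\{u,u'\}\times\{1,2\}$ are mutually 26-adjacent. The black voxels therefore form one connected set, and so do the white ones. Each set has at least $\vartheta N^2/2$ voxels. The voxels of expectation $g/2$ are the whole slice $z=0$ and full columns attached to it, so they form the third region. $\square$

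## 6 Practical computation and remaining gaps

With the matrix $A$ of Section 4 and the constant image $\mathbf 1$,
$$T(Y)=X^\top AX-2\bar X\,\mathbf 1^\top AX+\bar X^2\,\mathbf 1^\top A\mathbf 1 .$$
Each row of $A$ has at most 24 non-zero entries. On a rectangular image, the test therefore takes one raster pass, a constant number of arithmetic operations per pixel, and memory for three rows.

The results are theoretical, and we report no experiments. We have not optimised the constants, and the minimum region size of 2500 pixels is only a sufficient condition. For 8-connected regions in the plane we prove a lower bound only, so the exact rate remains open. So does the case of volumes with 6-connected regions.

## References

[1] E. Arias-Castro, E. J. Candès, and A. Durand. Detection of an anomalous cluster in a network. *Annals of Statistics*, 39:278–304, 2011.

[2] Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8:577–606, 2002.

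[3] Y. Baraud, S. Huet, and B. Laurent. Adaptive tests of linear hypotheses by model selection. *Annals of Statistics*, 31:225–251, 2003.

[4] I. Benjamini, O. Gurel-Gurevich, and R. Peled. On k-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

[5] C. Fiorio and R. Nock. A concentration-based adaptive approach to region merging of optimal time and space complexities. In *British Machine Vision Conference*, 2000.

[6] S. B. Gray. Local properties of binary images in two dimensions. *IEEE Transactions on Computers*, C-20:551–561, 1971.

[7] Y. Higuchi. Coexistence of the infinite (*) clusters: a remark on the square lattice site percolation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 61:75–81, 1982.

[8] H. Kesten. *Percolation Theory for Mathematicians*. Birkhäuser, 1982.

[9] M. Langovoy and O. Wittich. Multiple testing, uncertainty and realistic pictures. arXiv:1102.4820, 2011.

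[10] C. McDiarmid. Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*. Springer, 1998.

[11] M. V. Menshikov. Coincidence of critical points in percolation problems. *Soviet Mathematics Doklady*, 33:856–859, 1986.

[12] P. A. P. Moran. Notes on continuous stochastic phenomena. *Biometrika*, 37:17–23, 1950.

[13] R. Nock and F. Nielsen. Statistical region merging. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 26:1452–1458, 2004.

[14] G. Pete. Corner percolation on $\mathbb Z^2$ and the square root of 17. *Annals of Probability*, 36:1711–1747, 2008.

[15] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18(82):1–9, 2013.
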